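\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{The Gaussian MIMO Wiretap Channel with Nested Eavesdroppers:
Equivocation Without Artificial Noise, Graded Secrecy, and Perfect Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Gaussian multiple-input multiple-output (MIMO) wiretap channel with
a common message when the strength of the eavesdropper is unknown. Its channel
is one of $L$ known channels that are ordered by degradedness. The legitimate
channel is arbitrary. First, we find the entire region of rates and of the $L$
equivocations for codes without artificial noise, that is, codes whose
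randomization the legitimate user decodes. Such codes are optimal for $L=1$,
and we show that they can be strictly suboptimal for $L=2$. Second, for
unrestricted codes, we find the capacity region for $L$ confidential messages
of increasing grade, where each grade must stay secret even if the lower grades
are disclosed. Third, for unrestricted codes and under a nonsingularity
condition, we prove that one code can attain the secrecy capacity against all
$L$ eavesdroppers if and only if certain generalized eigenspaces are nested.
The main tool is a theorem that compares an arbitrary code with a single
Gaussian superposition along two unrelated chains of channels.
\end{abstract}

\section{Introduction}

We consider a transmitter that sends a common message to a legitimate user and
an eavesdropper, and a private message to the legitimate user, over a Gaussian
MIMO channel. When both channels are known, Ekrem and Ulukus~\cite{EU} found
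the trade-off between the two rates and the equivocation of the private
message. They did so by evaluating the formula of Csisz\'ar and
K\"orner~\cite{CK}. However, an eavesdropper may be closer than it claims,
use more antennas, or recruit other receivers. One then needs to know the
equivocation of a single code at each strength that the eavesdropper may have.

Here, the possible eavesdropper channels form a degraded chain of any finite
length $L$. We assume no order between these channels and the legitimate
channel. We obtain three results under a covariance constraint on the input.

Theorem~\ref{th:equiv} gives the $(L+2)$-dimensional capacity-equivocation
region for codes without artificial noise. This class contains the optimal
codes of~\cite{EU}. The restriction costs nothing if $L=1$, even when the
common message is decoded over a weaker channel than the one used for
eavesdropping. For $L=2$ it can be costly: in an example with two transmit
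antennas, artificial noise raises an equivocation from $0$ to $0.72$ bits.
Theorem~\ref{th:graded} gives, for unrestricted codes, the capacity region with
a common message, a public message and $L$ grades of confidential messages.
Secrecy of each grade is required conditionally on the lower grades, and the
grades may go to a second degraded chain of legitimate users.
Theorem~\ref{th:embed} decides, for unrestricted codes and under a
nonsingularity condition, when all $L$ secrecy capacities can be attained at
once. We do not determine the capacity-equivocation region of unrestricted
codes for general channels with $L\ge2$.

These results relate to earlier ones as follows. i) The model of~\cite{EU}, and
hence those of~\cite{KW,OH,LS,LLL}, is the case of a single known eavesdropper.
ii) Zou, Liang, Lai and Shamai~\cite{ZLLS} solved the problem of graded secrecy
when all receivers lie in one degraded chain. Theorem~\ref{th:graded} removes
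every ordering between legitimate users and eavesdroppers. iii) Ly, Liu and
Blankenship~\cite{LLB} showed that two secrecy capacities can be attained at
once in scalar channels, and in parallel channels with a power constraint on
each subchannel. We call this perfect embedding. Theorem~\ref{th:embed} shows
that it typically fails already with two transmit antennas and single-antenna
receivers.

Our converse proofs rest on Theorem~\ref{th:compare}, which replaces an
arbitrary code by one chain of covariance matrices. For two fixed receivers,
weighted-sum inequalities of this kind were proved by Geng and Nair~\cite{GN}
and by Goldfeld and Permuter~\cite{GP}. Chong and Liang~\cite{CL} treated a
three-receiver model without secrecy. Our proof uses the monotonicity of the
Fisher information matrix, as in~\cite{EUmulti}. It also uses the idea of
integrating Fisher information along a path fixed by KKT conditions, which
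appears in~\cite{WC,XC}. The additional step is a choice of paths, one for each
pair of channels, that stay ordered although the two channels of a pair are not
comparable.

\section{Gaussian MIMO Wiretap Channel with Nested Eavesdroppers}

The input $X$ is a real $t\times1$ vector, and logarithms are natural. A
receiver that observes $HX+N$, with Gaussian noise of covariance
$\Sigma\succ0$, is described by its Gram matrix $G=H^\top\Sigma^{-1}H$. It is
equivalent to $Y_G=G^{1/2}X+N$ with white unit noise. For $P\succeq0$, the
output $Y_{G+P}$ is equivalent to the pair $(Y_G,Y_P)$ with independent noises.
Thus, $Y_G$ is degraded with respect to $Y_{G'}$ whenever $G\preceq G'$.

The legitimate user $Y$ has an arbitrary Gram matrix $G_Y$. The outputs
$Z_0,\dots,Z_L$ have Gram matrices
\begin{align}
G_0\preceq G_1\preceq\dots\preceq G_L. \label{chain}
\end{align}
The common message must be decodable from $Z_0$, and secrecy is measured at
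$Z_1,\dots,Z_L$. An eavesdropper at an unknown distance corresponds to
$G_j=s_jG_0$ with $1\le s_1\le\dots\le s_L$. The input satisfies
\begin{align}
\frac1n\sum_{i=1}^nE[X_iX_i^\top]\preceq S. \label{cov}
\end{align}
We write $[a]^+=\max\{a,0\}$ and
\begin{align}
f(G,K)&=\tfrac12\log|I+GK|,\\
\phi_j(K)&=f(G_Y,K)-f(G_j,K),\label{phi}\\
r(K)&=\min_{G\in\{G_Y,G_0\}}\big[f(G,S)-f(G,K)\big].
\end{align}

\subsection{Capacity-Equivocation Region}

A code maps independent uniform messages $(W_0,W_1)$, possibly at random, to
$X^n$. The legitimate user decodes both messages, and $W_0$ is also decoded
from $Z_0^n$. A nonnegative tuple $(R_0,R_1,R_{e,1},\dots,R_{e,L})$ is
achievable if there are codes whose rates tend to $(R_0,R_1)$, whose error
probabilities vanish, and for which
\begin{align}
R_{e,j}\le\liminf_{n\to\infty}\frac1nH(W_1|W_0,Z_j^n),\qquad j=1,\dots,L.
\end{align}
The set of achievable tuples is closed, and we denote it by $\cC(S)$.

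We say that the codes use \emph{no artificial noise} if $X^n$ is a function of
$(W_0,W_1,W_d)$, where $W_d$ is an independent dummy message with $e^{O(n)}$
values that the legitimate user also decodes. No other structure is assumed.
The closure of the set of tuples achievable by such codes is $\cC_d(S)$.

\begin{Theo}\label{th:equiv}
The region $\cC_d(S)$ consists of the nonnegative tuples satisfying
\begin{align}
R_{e,j}&\le\min\{R_1,[\phi_j(K_j)]^+\},\qquad j=1,\dots,L,\label{e1}\\
R_0+R_1&\le r(K_0)+f(G_Y,K_0),\label{e2}\\
R_0&\le r(K_0)\label{e3}
\end{align}
for some $S\succeq K_0\succeq K_1\succeq\dots\succeq K_L\succeq0$. Moreover:
\begin{itemize}
\item[(a)] If $G_j\preceq G_Y$ for $1\le j<L$, and in particular if $L=1$, then
$\cC(S)=\cC_d(S)$.
\item[(b)] If $G_Y\succ0$, then $\cC(S)$ and $\cC_d(S)$ contain the same tuples
with $R_0+R_1=f(G_Y,S)$.
\end{itemize}
\end{Theo}

The two regions differ in general, as the next statement shows.

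\begin{Prop}\label{pr:noise}
Let $t=2$, $G_Y={\rm diag}(1,0)$, $G_0=G_1={\rm diag}(0,1/4)$,
$G_2={\rm diag}(0,4)$ and
$S=\left[\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right]$. Every tuple in
$\cC_d(S)$ with $R_{e,1}=\log2$ has $R_{e,2}=0$. The region $\cC(S)$ contains a
tuple with $R_{e,1}=\log2$ and $R_{e,2}=\frac12\log\frac{19}7$.
\end{Prop}
The proof is given in Appendix~\ref{app:noise}.

\subsection{Graded Confidential Messages}

We next allow legitimate users $Y_0=Y,Y_1,\dots,Y_L$ with Gram matrices
\begin{align}
G_Y=G_{Y,0}\preceq G_{Y,1}\preceq\dots\preceq G_{Y,L}.\label{chainY}
\end{align}
These users may coincide. No order is assumed between (\ref{chain}) and
(\ref{chainY}). For this model, $\phi_j$ is defined by (\ref{phi}) with
$G_{Y,j}$ in place of $G_Y$.

The messages are independent and uniform. The common message $W_0$ is decoded
by $Y$ and $Z_0$, the public message $W_p$ by $Y$, and the confidential message
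$W_{s,j}$ by $Y_j$. The encoder is an arbitrary stochastic map. As
in~\cite{ZLLS}, we require
\begin{align}
\frac1nI(W_{s,j},\dots,W_{s,L};Z_j^n|W_0,W_p,W_{s,1},\dots,W_{s,j-1})\to0,
\qquad j=1,\dots,L.\label{secrecy}
\end{align}
The closure of the set of achievable rate tuples is $\cC_g(S)$.

\begin{Theo}\label{th:graded}
The region $\cC_g(S)$ consists of the nonnegative tuples satisfying
\begin{align}
R_{s,j}&\le[\phi_j(K_j)-\phi_j(K_{j+1})]^+,\qquad j=1,\dots,L,\label{g1}\\
R_0+R_p&\le r(K_0)+f(G_Y,K_0)-f(G_Y,K_1),\label{g2}\\
R_0&\le r(K_0)\label{g3}
\end{align}
for some $S\succeq K_0\succeq K_1\succeq\dots\succeq K_{L+1}\succeq0$.
\end{Theo}

\subsection{Perfect Embedding}

We return to $\cC(S)$ and let $S\succ0$. Consider the generalized eigenvalue
problem
\begin{align}
(S^{-1}+G_Y)v=\lambda(S^{-1}+G_j)v.
\end{align}
The secrecy capacity against $Z_j$ alone is
$C_j=\frac12\sum_{\lambda>1}\log\lambda$, with eigenvalues counted with
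multiplicity~\cite{BLPS}. Let $\cV_j$ be the span of the eigenvectors with
$\lambda>1$.

\begin{Theo}\label{th:embed}
Let $S\succ0$, and let $G_Y-G_j$ be nonsingular for $j=1,\dots,L$. Then
$\cC(S)$ contains a tuple with $R_{e,j}=C_j$ for all $j$ if and only if
$\cV_1\supseteq\cV_2\supseteq\dots\supseteq\cV_L$. In that case, $\cC_d(S)$
also contains such a tuple.
\end{Theo}

\begin{Cor}\label{cor:miso}
Let $t=L=2$, $S\succ0$, $G_Y=hh^\top$ and $G_j=s_jgg^\top$, where $h,g$ are
linearly independent and $0<s_1<s_2$. Both secrecy capacities can be attained
at once if and only if $g^\top Sh=0$.
\end{Cor}

\subsection{Capacity Regions under a Power Constraint}

Under the constraint $\frac1n\sum_iE\|X_i\|^2\le P$, the regions $\cC_d$ and
$\cC_g$ are the unions of those in Theorems~\ref{th:equiv} and~\ref{th:graded}
over all $S\succeq0$ with $\tr S\le P$. Indeed, the left side of (\ref{cov})
converges to such an $S$ along a subsequence. We apply the converse to
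$S+\epsilon I$ and let $\epsilon\to0$ along a sequence on which the matrices
$K_j$ converge.

\section{A Gaussian Comparison Theorem}

Let $X^n$ satisfy (\ref{cov}). All auxiliary random variables below are
finite-valued, and the channel noises are independent of them and of $X^n$. We
define
\begin{align}
F_U(G)=\frac1nI(X^n;Y_G^n|U).
\end{align}
The increment $F_U(G+P)-F_U(G)$ equals $\frac1nh(Y_P^n|Y_G^n,U)$ minus a
constant. Hence, for $G\preceq G'$ and $P\succeq0$,
\begin{align}
0\le F_U(G'+P)-F_U(G')\le F_U(G+P)-F_U(G)\le f(P,S).\label{submod}
\end{align}

\begin{Theo}\label{th:compare}
Let $0\preceq A_1\preceq\dots\preceq A_m$ and
$0\preceq B_1\preceq\dots\preceq B_m$. Let $U_l$ be a function of $U_{l+1}$ for
$1\le l<m$. Then there are matrices
$S\succeq K_1\succeq\dots\succeq K_m\succeq0$ such that
\begin{align}
F_{U_l}(A_l)-f(A_l,K_l)=F_{U_l}(B_l)-f(B_l,K_l)\ge0,\qquad l=1,\dots,m.
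\label{compare}
\end{align}
\end{Theo}
Thus, one Gaussian superposition reproduces all $m$ differences of mutual
informations exactly, and it increases none of the individual terms.

\subsection{Proof of Theorem~\ref{th:compare} for the Aligned Case}

We first assume that $S$, $A_1$ and $B_1$ are positive definite. A channel with
Gram matrix $\Sigma^{-1}$ can then be written as $X+N$, where $N$ has
covariance $\Sigma$. For such a channel and for $K\succeq0$, we define
\begin{align}
\rho_i&=\Sigma^{-1}E[N_i|X^n+N^n,U],\qquad
J_U(\Sigma)=\frac1n\sum_{i=1}^nE[\rho_i\rho_i^\top],\\
\kappa_U(K,\Sigma)&=(K+\Sigma)J_U(\Sigma)(K+\Sigma)-(K+\Sigma).
\end{align}
Here, $J_U$ is the average of the diagonal blocks of the conditional Fisher
information matrix of the output. The properties of $\kappa_U$ that we need are
collected in the following lemma, which is proved in Appendix~\ref{app:kappa}.

\begin{Lem}\label{lem:kappa}
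The following statements hold.
\begin{itemize}
\item[(i)] $\kappa_U(0,\Sigma)\preceq0\preceq\kappa_U(S,\Sigma)$.
\item[(ii)] If $0\prec\Sigma'\preceq\Sigma$ and $U$ is a function of $U'$, then
$\kappa_U(K,\Sigma)\preceq\kappa_{U'}(K,\Sigma')$.
\item[(iii)] If $M$ is symmetric and $M(K-K')=0$, then
$\tr[M\kappa_U(K,\Sigma)]=\tr[M\kappa_U(K',\Sigma)]$.
\item[(iv)] Along a smooth path $\Sigma(s)\succ0$,
\begin{align}
\frac d{ds}\big[F_U(\Sigma^{-1})-f(\Sigma^{-1},K)\big]
=-\frac12\tr\Big[\kappa_U(K,\Sigma)\frac d{ds}(K+\Sigma)^{-1}\Big].
\end{align}
\end{itemize}
\end{Lem}

We now choose the matrices. In this proof, $K_0=S$ and $K_{m+1}=0$. For any
chain $K_0\succeq K_1\succeq\dots\succeq K_{m+1}$, let
\begin{align}
u_l&=F_{U_l}(A_l)-f(A_l,K_l),& c_l&=u_l-v_l,\\
v_l&=F_{U_l}(B_l)-f(B_l,K_l),& d_l&=[-u_l]^+.
\end{align}
We fix a chain that minimizes $\Psi=\sum_{l=1}^m(c_l^2+d_l^2)$. It exists by
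compactness, and (\ref{compare}) is the statement that $\Psi=0$.

Put $P_l=(K_l+A_l^{-1})^{-1}$ and $Q_l=(K_l+B_l^{-1})^{-1}$. The function
$\Psi$ is continuously differentiable, with
$\nabla_{K_l}\Psi=-c_l(P_l-Q_l)+d_lP_l$. The constraints are linear matrix
inequalities, and they are strictly feasible because $S\succ0$. The KKT
conditions therefore give $M_1,\dots,M_{m+1}\succeq0$ with
\begin{align}
c_l(P_l-Q_l)-d_lP_l&=M_l-M_{l+1},&&l=1,\dots,m,\label{kkt1}\\
M_l(K_{l-1}-K_l)&=0,&&l=1,\dots,m+1.\label{kkt2}
\end{align}

Next, we join $B_l^{-1}$ to $A_l^{-1}$ by the path
\begin{align}
\Sigma_l(s)=\big[sP_l+(1-s)Q_l\big]^{-1}-K_l,\qquad0\le s\le1.\label{path}
\end{align}
A path need not be monotone in $s$. However, the paths are ordered in $l$.

\begin{Lem}\label{lem:path}
For every $s\in[0,1]$, we have
$\Sigma_1(s)\succeq\Sigma_2(s)\succeq\dots\succeq\Sigma_m(s)\succ0$.
\end{Lem}
The proof is given in Appendix~\ref{app:path}. Let
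$\bar\kappa_l=\int_0^1\kappa_{U_l}(K_l,\Sigma_l(s))\,ds$. Part (iv) of
Lemma~\ref{lem:kappa} gives
\begin{align}
c_l=-\tfrac12\tr[(P_l-Q_l)\bar\kappa_l].\label{cl}
\end{align}
We also apply part (iv) to the path $\Sigma_l^0(s)=(sP_l)^{-1}-K_l$ for
$0<s\le1$. It ends at $A_l^{-1}$, and both $F_{U_l}$ and $f$ vanish along it as
$s\to0$. Since $\Sigma_l^0(s)\succeq\Sigma_l(s)$, part (ii) yields
\begin{align}
-u_l=\frac12\int_0^1\tr[P_l\,\kappa_{U_l}(K_l,\Sigma_l^0(s))]\,ds
\le\frac12\tr[P_l\bar\kappa_l].\label{ul}
\end{align}
We multiply (\ref{cl}) by $c_l$ and (\ref{ul}) by $d_l$, and note that
$d_l^2=-d_lu_l$. Summing and using (\ref{kkt1}), we get
\begin{align}
-2\Psi&\ge\sum_{l=1}^m\tr[(M_l-M_{l+1})\bar\kappa_l]\nonumber\\
&=\tr[M_1\bar\kappa_1]+\sum_{l=2}^m\tr[M_l(\bar\kappa_l-\bar\kappa_{l-1})]
-\tr[M_{m+1}\bar\kappa_m].\label{parts}
\end{align}
By (\ref{kkt2}) and part (iii), we may change the first argument of $\kappa$ in
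each trace while keeping the path fixed. The three kinds of terms in
(\ref{parts}) are then the integrals over $s$ of
\begin{align}
&\tr\big[M_1\,\kappa_{U_1}(S,\Sigma_1(s))\big],\label{t1}\\
&\tr\big[M_l\big(\kappa_{U_l}(K_l,\Sigma_l(s))
-\kappa_{U_{l-1}}(K_l,\Sigma_{l-1}(s))\big)\big],\label{t2}\\
&-\tr\big[M_{m+1}\,\kappa_{U_m}(0,\Sigma_m(s))\big].\label{t3}
\end{align}
Part (i) shows that (\ref{t1}) and (\ref{t3}) are nonnegative. Part (ii) and
Lemma~\ref{lem:path} show that (\ref{t2}) is nonnegative. Hence $\Psi=0$, which
completes the proof for the aligned case.

\subsection{Proof of Theorem~\ref{th:compare} for the General Case}

We apply the aligned case to the same $X^n$ and $U_l$, with $\epsilon I$ added
to $S$ and to every $A_l$ and $B_l$. The resulting matrices are bounded as
$\epsilon\to0$, so they converge along a subsequence to a chain below $S$. By
(\ref{submod}), $F_U(G+\epsilon I)\to F_U(G)$, and $f$ is continuous. Thus, the
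limiting chain satisfies (\ref{compare}).

\section{Proofs of Theorems~\ref{th:equiv} and~\ref{th:graded}}

Achievability is shown in Appendices~\ref{app:ach1} and~\ref{app:ach2}. Here,
we prove the converses. The matrices given by Theorem~\ref{th:compare} depend
on $n$, and we always pass to a subsequence on which they converge. We need one
consequence of the known result for a single eavesdropper.

\begin{Lem}\label{lem:prefix}
Let $\phi(K)=f(A,K)-f(B,K)$ with $A,B\succeq0$, and let
$0\preceq K_a\preceq K_b\preceq K_c$. There is a $K$ with
$K_a\preceq K\preceq K_c$ such that
$\phi(K)-\phi(K_a)\ge\phi(K_c)-\phi(K_b)$.
\end{Lem}
To see this, add Gaussian noise of covariance $K_a$ to the input of the wiretap
channel $(A,B)$, and impose the covariance constraint $K_c-K_a$. By~\cite{LS},
its secrecy capacity is the maximum of $\phi(K)-\phi(K_a)$ over
$K_a\preceq K\preceq K_c$. By~\cite{CK}, the rate $\phi(K_c)-\phi(K_b)$ is
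achievable, using a Gaussian auxiliary variable of covariance $K_c-K_b$ and a
prefix channel that adds noise of covariance $K_b-K_a$.

In both models, Fano's inequality gives
\begin{align}
R_0\le f(G,S)-F_{W_0}(G)+o(1),\qquad G\in\{G_Y,G_0\}.\label{fano0}
\end{align}

\subsection{Converse for Theorem~\ref{th:equiv}}

Let $W=(W_0,W_1)$ and $\Delta_j(U)=F_U(G_Y)-F_U(G_j)$. Since
$I(W_1;Y_G^n|W_0)=n[F_{W_0}(G)-F_W(G)]$, Fano's inequality gives
\begin{align}
R_1&\le F_{W_0}(G_Y)-F_W(G_Y)+o(1),\label{fano1}\\
R_{e,j}&\le\Delta_j(W_0)-\Delta_j(W)+o(1).\label{fanoe}
\end{align}
The bound $R_{e,j}\le R_1$ is immediate. We apply Theorem~\ref{th:compare} to
the triples $(U_l,A_l,B_l)$ given by
\begin{align}
(W_0,G_Y,G_0),\ (W_0,G_Y,G_1),\ \dots,\ (W_0,G_Y,G_L),\ (W,G_Y,G_L).
\end{align}
We obtain $S\succeq K_0\succeq\dots\succeq K_L\succeq K'\succeq0$ such that
$\Delta_j(W_0)=\phi_j(K_j)$ for $0\le j\le L$, $\Delta_L(W)=\phi_L(K')$, and
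$F_{W_0}(G)\ge f(G,K_0)$ for $G\in\{G_Y,G_0\}$. Then (\ref{fano0}) gives
(\ref{e3}), and the sum of (\ref{fano0}) and (\ref{fano1}) gives (\ref{e2}). By
(\ref{fanoe}), the bound (\ref{e1}) holds for every $j$ such that
\begin{align}
\Delta_j(W)\ge-o(1).\label{nojunk}
\end{align}

For codes without artificial noise,
$F_W(G_j)\le\frac1nH(W_d)\le F_W(G_Y)+o(1)$ by Fano's inequality. Hence
(\ref{nojunk}) holds for all $j$, which proves the converse for $\cC_d(S)$.

In case (a), (\ref{nojunk}) holds for $j<L$ by degradedness. For $j=L$, we have
$R_{e,L}\le\phi_L(K_L)-\phi_L(K')$. By Lemma~\ref{lem:prefix} with $K_a=0$,
this is at most $\phi_L(K)$ for some $0\preceq K\preceq K_L$, and we replace
$K_L$ by $K$.

In case (b), adding (\ref{fano0}) for $G=G_Y$ to (\ref{fano1}) shows that
$F_W(G_Y)\to0$. Choose an integer $k$ with $G_L\preceq kG_Y$. By
(\ref{submod}), $F_W(G_j)\le kF_W(G_Y)\to0$, so (\ref{nojunk}) holds for all
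$j$.

\subsection{Converse for Theorem~\ref{th:graded}}

Let $U_0=W_0$ and $U_j=(W_0,W_p,W_{s,1},\dots,W_{s,j-1})$ for $1\le j\le L+1$.
Now let $\Delta_j(U)=F_U(G_{Y,j})-F_U(G_j)$. Fano's inequality and
(\ref{secrecy}) give
\begin{align}
R_p&\le F_{U_0}(G_Y)-F_{U_1}(G_Y)+o(1),\label{fanop}\\
R_{s,j}&\le\Delta_j(U_j)-\Delta_j(U_{j+1})+o(1).
\end{align}
We apply Theorem~\ref{th:compare} to the $2L+2$ triples obtained by listing
$(U_j,G_{Y,j},G_j)$ and then $(U_{j+1},G_{Y,j},G_j)$, for $j=0,\dots,L$. Call
the resulting matrices
\begin{align}
S\succeq\hat K_0\succeq\hat K_0'\succeq\hat K_1\succeq\hat K_1'\succeq\dots
\succeq\hat K_L\succeq\hat K_L'\succeq0.
\end{align}
With $K_0=\hat K_0$ and $K_1=\hat K_0'$, the bounds (\ref{fano0}) and
(\ref{fanop}) give (\ref{g2})--(\ref{g3}). We also have
$R_{s,j}\le\phi_j(\hat K_j)-\phi_j(\hat K_j')$.

It remains to close the gaps between consecutive layers. Suppose that
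$K_j\succeq\hat K_j$ has been chosen, as is the case for $j=1$. We apply
Lemma~\ref{lem:prefix} to $-\phi_j$ and the matrices
$\hat K_j'\preceq\hat K_j\preceq K_j$. It gives a $K_{j+1}$ with
$\hat K_j'\preceq K_{j+1}\preceq K_j$ and
\begin{align}
\phi_j(K_j)-\phi_j(K_{j+1})\ge\phi_j(\hat K_j)-\phi_j(\hat K_j')\ge R_{s,j}.
\end{align}
Since $K_{j+1}\succeq\hat K_{j+1}$ for $j<L$, we can continue up to $j=L$. This
proves (\ref{g1}).

\section{Proof of Theorem~\ref{th:embed}}

An invertible linear change of the input preserves the problem and the
inclusions among the $\cV_j$. We therefore assume that $S^{-1}+G_Y=I$. Write
$D_j=G_Y-G_j=D_j^+-D_j^-$, where $D_j^+,D_j^-\succeq0$ have orthogonal ranges.
Then $\cV_j$ is the range of $D_j^+$, and $C_j=-\frac12\log|I-D_j^+|$. As $D_j$
is nonsingular, the range of $D_j^-$ is $\cV_j^\perp$.

\subsection{Sufficiency}

Let the columns of $O_j$ be an orthonormal basis of $\cV_j$, and set
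\begin{align}
K_j=O_j(O_j^\top S^{-1}O_j)^{-1}O_j^\top,
\end{align}
with $K_j=0$ if $\cV_j=\{0\}$. The matrix $S^{-1/2}K_jS^{-1/2}$ is the
orthogonal projection onto $S^{-1/2}\cV_j$. Thus, nested subspaces give
$S\succeq K_1\succeq\dots\succeq K_L$. Furthermore,
\begin{align}
\phi_j(K_j)=\frac12\log
\frac{|O_j^\top(S^{-1}+G_Y)O_j|}{|O_j^\top(S^{-1}+G_j)O_j|}=C_j.
\end{align}
We conclude by Theorem~\ref{th:equiv}, with $K_0=S$, $R_0=0$ and
$R_1=f(G_Y,S)$.

\subsection{Necessity}

Consider any sequence of codes with $R_{e,j}=C_j$ for all $j$. By
(\ref{submod}), the functions $F_{W_0}$ and $F_{(W_0,W_1)}$ are Lipschitz,
uniformly in $n$. Along a subsequence, they converge pointwise to continuous
functions $F$ and $\bar F$ that satisfy (\ref{submod}). The difference
$\psi=F-\bar F$ is the limit of $\frac1nI(W_1;Y_G^n|W_0)$. Hence $\psi$ is
nondecreasing, and
\begin{align}
\psi(G)=R_1\quad\text{for }G\succeq G_Y,\qquad\psi(G_j)\le R_1-C_j.\label{psi}
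\end{align}
Write $f(G)=f(G,S)$. For $G\preceq G'$, the function $f(G',K)-f(G,K)$ is
nondecreasing in $K$. Theorem~\ref{th:compare} with $m=1$ therefore gives
\begin{align}
\psi(G')-\psi(G)\le F(G')-F(G)\le f(G')-f(G).\label{incr}
\end{align}

We first show that these bounds are tight on a triangle of channels. For
$0\le a\le b\le1$, let
\begin{align}
G_j(a,b)=G_Y-aD_j^++bD_j^-\succeq(1-a)G_Y+aG_j\succeq0.
\end{align}
The quantity $\gamma_j(a)=f(G_j(0,b))-f(G_j(a,b))=-\frac12\log|I-aD_j^+|$ does
not depend on $b$, and $\gamma_j(1)=C_j$. From (\ref{psi}) and (\ref{incr}),
\begin{align}
R_1-\gamma_j(a)&\le\psi(G_j(a,b))\le\psi(G_j(a,1))\nonumber\\
&\le\psi(G_j)+C_j-\gamma_j(a)\le R_1-\gamma_j(a).
\end{align}
Equality holds throughout. Hence both inequalities in (\ref{incr}) are tight
for the pair $G_j(a,b)\preceq G_j(0,b)$, and we have
\begin{align}
\psi(G_j(a,b))&=\psi(G_j(a,1)),\label{r1}\\
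F(G_j(0,b))-F(G_j(a,b))&=f(G_j(0,b))-f(G_j(a,b)),\label{r2}\\
\bar F(G_j(0,b))&=\bar F(G_j(a,b)).\label{r3}
\end{align}

For $\Phi\in\{F,\bar F\}$, we say that $\Phi$ is \emph{flat at $G$ along a
subspace} if $\Phi(G+P)=\Phi(G)$ for every $P\succeq0$ with range in that
subspace. Repeated use of (\ref{submod}) gives three facts. It suffices to
check one $P$ whose range is the whole subspace. Flatness at $G$ implies
flatness at every $G'\succeq G$. Flatness along two subspaces implies flatness
along their sum. By (\ref{r3}), $\bar F$ is flat at $G_j(a,a)$ along $\cV_j$
for every $a>0$. Letting $a\to0$, we find that $\bar F$ is flat at $G_Y$ along
each $\cV_j$.

Now suppose that $\cV_k\not\subseteq\cV_j$ for some $j<k$. There is a nonzero
$x\in\cV_j+\cV_k$ orthogonal to $\cV_j$. This vector is not orthogonal to
$\cV_k$. It lies in the range of $D_j^-$, so we can scale it to satisfy
$xx^\top\preceq\frac12D_j^-$. For $i\in\{j,k\}$, put
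\begin{align}
G_i^\flat=G_i(\tfrac12,\tfrac12)=\tfrac12(G_Y+G_i),\qquad
G_i^\sharp=G_i(0,\tfrac12).
\end{align}
Since $G_j^\flat+xx^\top\preceq G_j(\frac12,1)$, (\ref{r1}) gives
$\psi(G_j^\flat+xx^\top)=\psi(G_j^\flat)$. Since $G_j^\sharp\succeq G_Y$, the
flatness of $\bar F$ and (\ref{r3}) give
\begin{align}
\bar F(G_j^\flat+xx^\top)\le\bar F(G_j^\sharp+xx^\top)
=\bar F(G_j^\sharp)=\bar F(G_j^\flat).
\end{align}
Thus, $F=\psi+\bar F$ is flat at $G_j^\flat$ along $x$. By (\ref{chain}),
$G_j^\flat\preceq G_k^\flat\preceq G_k^\sharp$, so $F$ is flat along $x$ at
these two channels as well. Using (\ref{r2}) and (\ref{incr}), we obtain
\begin{align}
f(G_k^\sharp)-f(G_k^\flat)
&=F(G_k^\sharp+xx^\top)-F(G_k^\flat+xx^\top)\nonumber\\
&\le f(G_k^\sharp+xx^\top)-f(G_k^\flat+xx^\top).
\end{align}
By the matrix determinant lemma, this says that
\begin{align}
x^\top\big(I-\tfrac12D_k^++\tfrac12D_k^-\big)^{-1}x
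\le x^\top\big(I+\tfrac12D_k^-\big)^{-1}x.
\end{align}
This forces $x$ to be orthogonal to $\cV_k$, which is a contradiction. The
proof of Theorem~\ref{th:embed} is complete.

In Corollary~\ref{cor:miso}, each $D_j$ has one positive and one negative
eigenvalue, so the condition is $\cV_1=\cV_2$. A common eigenvector of $D_1$
and $D_2$ is an eigenvector of both $hh^\top$ and $gg^\top$. One with positive
eigenvalues exists exactly when $g^\top h=0$. In the original coordinates, this
reads $g^\top(S^{-1}+hh^\top)^{-1}h=0$, which is equivalent to $g^\top Sh=0$.

\section{Conclusions}

We studied the Gaussian MIMO wiretap channel with a degraded chain of possible
eavesdroppers and an arbitrary legitimate channel. We found the
capacity-equivocation region of codes without artificial noise, and the
capacity region for graded confidential messages under conditional secrecy. In
both regions, the cost of not knowing the eavesdropper is that the covariance
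matrices chosen for different eavesdroppers must be ordered. Under a
nonsingularity condition, we also showed that an arbitrary code can attain all
the secrecy capacities only if their signalling subspaces are nested.
Artificial noise can enlarge the capacity-equivocation region when $L\ge2$, and
the full extent of this gain remains open.

\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Write $Y^n=X^n+N^n$. Conditional expectation reduces second moments, so
$J_U(\Sigma)\preceq\Sigma^{-1}$. We also have $E[\rho_iY_i^\top]=I$ and
$\frac1n\sum_iE[Y_iY_i^\top]\preceq S+\Sigma$. A Schur complement of the
averaged second-moment matrix of $(\rho_i,Y_i)$ then gives
$J_U(\Sigma)\succeq(S+\Sigma)^{-1}$. These two bounds are part (i).

For part (ii), write $N=N'+N''$ with independent Gaussian terms of covariances
$\Sigma'$ and $\Sigma-\Sigma'$. Let $\rho_i'$ be defined from $X^n+N'^n$ and
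$U'$. Conditioning first on $(X^n,U',N^n)$ gives
\begin{align}
E[N_i'|Y^n,U]=\Sigma'\rho_i,\qquad E[N_i''|Y^n,U]=(\Sigma-\Sigma')\rho_i.
\end{align}
Adding $N''^n$ to the conditioning in the definition of $\rho_i'$ changes
nothing. The tower property therefore gives $E[\rho_i'|Y^n,U]=\rho_i$, and
\begin{align}
(K+\Sigma)\rho_i=E\big[(K+\Sigma')\rho_i'+N_i''\,\big|\,Y^n,U\big].
\end{align}
Since $\rho_i'$ and $N_i''$ are independent, averaging second moments yields
\begin{align}
(K+\Sigma)J_U(\Sigma)(K+\Sigma)
\preceq(K+\Sigma')J_{U'}(\Sigma')(K+\Sigma')+\Sigma-\Sigma',
\end{align}
which is part (ii).

Part (iii) follows from $MK=MK'$, $KM=K'M$ and the cyclicity of the trace.

For part (iv), we note that
\begin{align}
F_U(\Sigma^{-1})-f(\Sigma^{-1},K)
=\frac1nh(Y^n|U)-\frac12\log|2\pi e(K+\Sigma)|.
\end{align}
The matrix de Bruijn identity~\cite{PV} states that, for an input with finite
second moments, the gradient of the output entropy with respect to the noise
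covariance is half the Fisher information matrix of the output. We apply it for
each value of $U$. The derivative in part (iv) is then
$\frac12\tr[(J_U(\Sigma)-(K+\Sigma)^{-1})\dot\Sigma]$. It remains to substitute
$\dot\Sigma=-(K+\Sigma)\big[\frac d{ds}(K+\Sigma)^{-1}\big](K+\Sigma)$.

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

For $A,B\succ0$, let $\mathcal H(A,B)=[sA^{-1}+(1-s)B^{-1}]^{-1}$. This
harmonic mean satisfies
\begin{align}
x^\top\mathcal H(A,B)x
=\min_{sy+(1-s)z=x}\big[s\,y^\top Ay+(1-s)\,z^\top Bz\big].
\end{align}
Hence $\mathcal H$ is nondecreasing in both arguments. For $C\succeq0$, the
convexity of $y^\top Cy$ also gives
$\mathcal H(A+C,B+C)\succeq\mathcal H(A,B)+C$. Taking $C=K_l-K_{l+1}$, we get
\begin{align}
\Sigma_l(s)&=\mathcal H(K_l+A_l^{-1},K_l+B_l^{-1})-K_l\nonumber\\
&\succeq\mathcal H(K_{l+1}+A_l^{-1},K_{l+1}+B_l^{-1})-K_{l+1}
\succeq\Sigma_{l+1}(s).
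\end{align}
Taking $C=K_m$, we get
$\Sigma_m(s)\succeq\mathcal H(A_m^{-1},B_m^{-1})\succ0$.

\section{Achievability for Theorem~\ref{th:equiv}}\label{app:ach1}

We use the following conventions here and in Appendix~\ref{app:ach2}. Two laws
are \emph{close} if their total variation distance tends to zero. Message sets
have size $e^{O(n)}$, so conditional entropies of messages under close laws
differ by $o(n)$. By continuity, we may scale all signal covariances by a factor
slightly below one. The encoder sends zero whenever the empirical second-moment
matrix of $X^n$ is not below $S$, an event of vanishing probability. Finally,
we bound only finitely many error probabilities and distances, so one
realization of the random code makes all of them vanish.

We combine superposition coding with hashing. Let $K_{L+1}=0$, and fix a small
$\eta>0$. We add $L+2$ codewords from independent Gaussian codebooks, indexed
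by uniform bit strings $T_0,\dots,T_{L+1}$. Layer $0$ has covariance $S-K_0$
and rate $r_0=[r(K_0)-\eta]^+$. Layer $l\ge1$ has covariance $K_{l-1}-K_l$ and
rate $r_l=[f(G_Y,K_{l-1})-f(G_Y,K_l)-\eta]^+$. The legitimate user decodes all
layers successively, and $Z_0$ decodes $T_0$.

Let $W_0$ be a prefix of $T_0$, and let $T'$ collect all other bits. We draw a
uniform invertible binary matrix $\Lambda$ and set $(W_1,W_d)=\Lambda T'$. By
(\ref{e2})--(\ref{e3}), this accommodates $R_0$ and $R_1$ up to $O(\eta)$.
Every prefix of $W_1$ is a two-universal hash of $T'$.

Give eavesdropper $j$ the codebooks and $T_0,\dots,T_j$. Its posterior
probability of the true $T'$ is
\begin{align}
e^{-n\sum_{l>j}r_l}\;
\frac{p(Z_j^n|X^n)}{p(Z_j^n|T_0,\dots,T_j,\text{codebooks})}.\label{post}
\end{align}
Let $q$ be the density that would appear in the denominator if the layers $l>j$
were i.i.d.\ Gaussian noise. The denominator is below $e^{-n\eta}q(Z_j^n)$ with
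probability at most $e^{-n\eta}$. By the law of large numbers,
$\frac1n\log[p(Z_j^n|X^n)/q(Z_j^n)]\to f(G_j,K_j)$ in probability. Hence
(\ref{post}) is at most $e^{-n(\phi_j(K_j)-O(\eta))}$ with probability tending
to one.

The leftover hash lemma (see, e.g.,~\cite{TV}) states the following. If the
posterior probability of a string exceeds $e^{-k}$ with probability at most
$\delta$, then a two-universal hash with $e^\ell$ values is within total
variation $2\delta+e^{(\ell-k)/2}$ of a uniform variable that is independent of
the side information and of the hash function. It follows that a prefix of
$W_1$ of rate $\min\{R_1,[\phi_j(K_j)]^+\}-O(\eta)$ is close to uniform and
independent of $(W_0,Z_j^n)$. Letting $\eta\to0$ gives (\ref{e1}) for all $j$.

\section{Achievability for Theorem~\ref{th:graded}}\label{app:ach2}

We use secret dirty-paper coding, as in~\cite{EUmulti,LLPS}, with the
likelihood encoder of~\cite{Cuff}. Let $X=X_c+X_p+X_1+\dots+X_{L+1}$, where the
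subscripts now denote layers. The terms are independent Gaussian vectors with
covariances $S-K_0$, $K_0-K_1$, $K_j-K_{j+1}$ for $1\le j\le L$, and $K_{L+1}$.
The first two layers use ordinary Gaussian codebooks. If the other layers are
i.i.d.\ noise, successive decoding and rate splitting give
(\ref{g2})--(\ref{g3}). Layer $L+1$ is i.i.d.\ noise, and so is every layer for
which the bound (\ref{g1}) is zero.

For each remaining layer $j$, let $\Xi_j=X_c+X_p+\sum_{k<j}X_k$. The vector
form of Costa's theorem~\cite{Costa,YC} gives a matrix $\Theta_j$ such that
$V_j=X_j+\Theta_j\Xi_j$ satisfies
$I(V_j;Y_j)-I(V_j;\Xi_j)=I(X_j;Y_j|\Xi_j)$, with all terms finite. Therefore,
\begin{align}
I(V_j;Y_j)-I(V_j;\Xi_j,Z_j)=\phi_j(K_j)-\phi_j(K_{j+1}).
\end{align}
For $R_{s,j}$ below this value, choose $\tilde R_j>I(V_j;\Xi_j,Z_j)$ with
$R_{s,j}+\tilde R_j<I(V_j;Y_j)$. For each value of $W_{s,j}$, draw
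$e^{n\tilde R_j}$ codewords with i.i.d.\ letters distributed as $V_j$. Given
$\Xi_j^n$, the encoder picks one of them with probability proportional to the
likelihood of $\Xi_j^n$ given that codeword. It then sends
$X_j^n=V_j^n-\Theta_j\Xi_j^n$.

The soft covering lemma~\cite{Cuff} states that a uniformly chosen word of an
i.i.d.\ codebook, sent through a memoryless channel, produces an output whose
law is close to i.i.d., on average over the codebook, provided that the rate
exceeds the mutual information. Suppose that $\Xi_j^n$ is close to i.i.d.\ and
that the later layers are i.i.d.\ noise. Since $\tilde R_j>I(V_j;\Xi_j)$, the
actual law is close to the law in which the codeword is chosen uniformly and
$\Xi_j^n$ is generated from it. This has two consequences.
\begin{itemize}
\item[(A)] On average over codebook $j$, the sequence $(V_j^n,\Xi_j^n,Y_j^n)$
is close to i.i.d. Thus, $X_j^n$ is close to i.i.d.\ noise independent of
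$\Xi_j^n$. Also, $Y_j$ decodes $W_{s,j}$, because
$R_{s,j}+\tilde R_j<I(V_j;Y_j)$.
\item[(B)] Even given codebook $j$ and $W_{s,j}$, the pair $(\Xi_j^n,Z_j^n)$ is
close to i.i.d., because $\tilde R_j>I(V_j;\Xi_j,Z_j)$.
\end{itemize}
Layer $j$ and the outputs depend on the earlier messages and codebooks only
through $\Xi_j^n$. Hence replacing layer $j$ by noise, as in (A) or (B), is
also valid jointly with those variables.

By (A) and induction, every $\Xi_j^n$ is close to i.i.d., and on average over
their codebooks the later layers act as i.i.d.\ noise. This proves reliability.

For secrecy, fix $j$ and replace layers $L,L-1,\dots,j$ by i.i.d.\ noise, in
this order. By (B), replacing layer $k$ changes the joint law of all messages,
all codebooks and $Z_k^n$ by $o(1)$ in total variation. The same holds with
$Z_j^n$ in place of $Z_k^n$, since $G_j\preceq G_k$. After the last
replacement, $(W_{s,j},\dots,W_{s,L})$ is independent of $Z_j^n$, the codebooks
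and the other messages taken together. This proves (\ref{secrecy}).

\section{Proof of Proposition~\ref{pr:noise}}\label{app:noise}

Let $\Omega=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, so that
$S=\Omega^2$. Every $K$ with $0\preceq K\preceq S$ equals $\Omega Q\Omega$ for
some $0\preceq Q\preceq I$. The inequality $\phi_1(K)\ge\log2$ is equivalent to
$K_{11}-K_{22}\ge3$, and $K_{11}-K_{22}=3(Q_{11}-Q_{22})$. Hence it holds only
for $Q={\rm diag}(1,0)$, that is, for $K=xx^\top$ with $x=(2,1)^\top$. In
Theorem~\ref{th:equiv}, $R_{e,1}=\log2$ thus forces $K_1=xx^\top$ and
$K_2=\theta xx^\top$ for some $\theta\in[0,1]$. Then
$\phi_2(K_2)=\frac12\log\frac{1+4\theta}{1+4\theta}=0$.

For the second claim, we attain the secrecy capacity against $Z_1$ by Gaussian
prefixing, which is known to be possible from~\cite{LLPS}. Let
\begin{align}
X=\frac1{\sqrt{29}}\begin{bmatrix}12\\9\end{bmatrix}V
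+\frac1{\sqrt{29}}\begin{bmatrix}1\\8\end{bmatrix}N_a,
\end{align}
where $V$ is a scalar input of unit power and $N_a$ is independent standard
Gaussian noise. The second-moment matrix of $X$ is $S$. The scalar channels
from $V$ to $Y$, $Z_1$ and $Z_2$ have signal-to-noise ratios $24/5$, $9/20$ and
$108/95$. Theorem~\ref{th:equiv}, applied to these channels with all $K_j=1$,
gives the equivocations
\begin{align}
R_{e,1}=\frac12\log\frac{29/5}{29/20}=\log2,\qquad
R_{e,2}=\frac12\log\frac{29/5}{203/95}=\frac12\log\frac{19}7.
\end{align}

\end{document}
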